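# How Many Task Pairs Does Robust Task Clustering Need? A Sharp Threshold and the Price of the Score Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

RobustTC (Yu et al., 2017) clusters $n$ learning tasks by sampling cross-task transfer scores, filtering them against column means and standard deviations, and completing the result with a nuclear-norm plus $\ell_1$ program. We analyze these steps together, in a block model with $K$ clusters and about $\frac{\alpha}{2}n\log n$ sampled pairs. For every $\alpha>0$, the suitably tuned program has a unique solution of rank exactly $K$, whose factor is a table of clipped majority votes up to a vanishing error. This yields the sharp threshold $\alpha^*$ for exact recovery. Below it every value of the tuning parameter fails, and in symmetric models no clustering algorithm can repair the completed matrix. With independent errors and equal clusters, $\alpha^*$ is exactly twice the information-theoretic threshold. With the filter and Gaussian scores of signal strength $\Delta$, it grows as $\frac{\pi}{2}e^{p^2}K^3/\Delta^2$, where $p$ is the filter width. At the published width and $K\ge6$, it also tends to infinity as the noise vanishes. One additional vote lowers the dependence on $K$ from cubic to linear, which is optimal.

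## 1 Introduction

Sharing a model among many tasks helps only if the tasks are related, so it is useful to cluster them first. Relatedness can be measured by the score $S_{ij}$ obtained when an encoder trained on task $i$ is reused on task $j$. Each score costs a training run, which makes the number of evaluated pairs the main expense.

RobustTC (Yu et al., 2017; 2018) evaluates a random sample of pairs. It marks a pair as similar if both directed scores are high for their columns, marks it as dissimilar if both are low, and discards it otherwise. A convex program then completes the matrix, and spectral clustering gives the partition. The accompanying theorem asks for order $n\log^2n$ correct entries. It concerns the convex program alone, and assumes uniformly placed observations and errors. We ask how many pairs the *whole* method needs, and how much of that cost is due to the filter.

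**Challenges in Analyzing the Filter.** The filtered matrix departs from the usual completion models in two ways. (i) **Observation depends on the value**: ones and zeros survive at different rates. (ii) **Entries are dependent**: the cutoffs of a column are estimated from the same $O(\log n)$ scores that they filter, and this changes the threshold. There is also a difficulty in proving a lower bound. An incorrectly completed matrix might still be clustered correctly, so we must describe the output of the program when it fails.

**A Voting-Based Analysis.** We show that the program holds a separate vote for each task and each cluster. The task joins the cluster if its observed entries there contain clearly more ones than zeros, and stays out if they contain clearly fewer. The votes are never compared with each other. A task can therefore join two clusters or none, and the completed matrix then no longer shows where it belongs.

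This description reduces exact recovery to a large-deviation problem for one task, which we solve with the estimated cutoffs included. It also explains the cost of the filter. With many clusters, a column mean is very close to the mean score of unrelated tasks. Every vote against a wrong cluster is then nearly tied.

## 2 Related Work

**Clustering by Low-Rank Plus Sparse Decomposition.** The program is due to Chandrasekaran et al. (2011) and Candès et al. (2011), and filtering before completion appears in Yi et al. (2012). The closest analysis is by Chen et al. (2014). For independent errors of rate $\tau$ and $K$ equal clusters, they prove recovery at sampling rate $CK^2\log^2n/((1-2\tau)^2n)$. Vinayak et al. (2014) give explicit success and failure conditions for related programs. Ailon et al. (2013) show that the solution can be a partial clustering when some clusters are small. Without errors, the optimal order for nuclear-norm completion is now known (Hariri, 2026; Yan et al., 2026). For fixed $K$, we obtain the order $n\log n$ with its exact constant, allow the errors created by the filter, and describe the solution below the threshold.

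**Sharp Thresholds in Censored Block Models.** Information-theoretic thresholds are known for independent observations (Abbe et al., 2014; Hajek et al., 2015; Dhara et al., 2022). Semidefinite programs with additional constraints attain them for two clusters (Hajek et al., 2015) and have the optimal order for any fixed number (Fei and Chen, 2017). Guo et al. (2026) study tightness and rounding of such programs with logarithmically many communities. These works concern other estimators. We show that the program in RobustTC does not attain the threshold. Our repair uses the familiar idea of a local refinement (Abbe and Sandon, 2015).

**Proof Techniques.** Studying a convex solution through a factorized problem follows Burer and Monteiro (2003) and Chen et al. (2021). Flows serve as dual certificates in linear programming decoding (Daskalakis et al., 2008). Our exponent is a self-normalized large-deviation rate in the spirit of Shao (1997), and its upper bound uses the conditioning argument of Csiszár (1984).

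## 3 Methodology

The $n$ tasks belong to finitely many *types*. Type $t$ has $\pi_tn+O(n^{2/3})$ tasks, with $\pi_t>0$, and $t(i)$ is the type of task $i$. The clusters $\mathcal C_1,\dots,\mathcal C_K$ are unions of types, so the tasks in a cluster need not be statistically identical. Let $Z\in\{0,1\}^{n\times K}$ be the membership matrix and $X^*=ZZ^\top$. All model parameters, including $K$, are fixed as $n\to\infty$. We write "whp" for "with probability tending to one".

### 3.1 A Model for the Transfer-Performance Matrix

**Sampling.** Each unordered pair is sampled independently with probability $q=d/n$, where $d=\alpha\log n$. The two tasks of a sampled pair are *partners*. The pair reveals $(S_{ij},S_{ji})$, drawn independently of other pairs from a density that depends on $(t(i),t(j))$. These densities are continuous and positive on $\mathbb R^2$, with bounded marginal densities and sub-Gaussian tails. The two directions may be correlated and may have different laws.

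Task difficulty can be modeled by applying an unknown increasing affine map to each column. The filter is invariant under such maps, so we omit them.

**Filtering.** Let $\mu_j,\sigma_j$ be the mean and standard deviation of the empirical distribution of the sampled off-diagonal scores in column $j$. For a sampled pair put
$$A_{ij}=f\Big(\frac{S_{ji}-\mu_i}{\sigma_i},\frac{S_{ij}-\mu_j}{\sigma_j}\Big).$$
Put $A_{ij}=0$ on the diagonal, for unsampled pairs, and when either column has fewer than two scores. The function $f$ is one of the two filters of Yu et al. (2017):
$$f_{\rm and}(x,y)=\mathbf 1\{x,y>p_1\}-\mathbf 1\{x,y<-p_2\},\qquad f_{\rm or}(x,y)=1-2\cdot\mathbf 1\{x,y<0\},$$
where $p_1,p_2\ge0$. The first is their main filter, used with $p_1=p_2=1/2$. The second is used in their largest experiment.

**Completion.** Set $Y_{ij}=1$ if $A_{ij}=1$ and $Y_{ij}=0$ if $A_{ij}=-1$. Other off-diagonal entries are unobserved. Diagonal entries may be observed as $1$ or left unobserved. With $\Omega$ the observed set, the program is
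$$\min_{X\in\mathbb R^{n\times n}}\ \|X\|_*+\lambda\|\mathcal P_\Omega(Y-X)\|_1.\tag{1}$$

For a task $i$ of type $t$, let $\nu_t$ be the law of $(t',x,y)=(t(j),S_{ji},S_{ij})$ when the partner's type $t'$ is drawn with probabilities $\pi_{t'}$. Let $m_t,s_t$ be the mean and standard deviation of $x$. Define $A^0$ by filtering all sampled pairs with these population values in place of $\mu,\sigma$. We use two conditions.

1. **(M)** For every pair of types, $\mathbb EA^0_{ij}$ is positive within a cluster and negative across clusters.
2. **(T)** The tuning parameter satisfies $\lambda\log n\to\infty$ and $\lambda^2\log n\,\log\log n\to0$.

Condition (M) says that a retained entry is more often right than wrong. Condition (T) holds for $\lambda=(\log n)^{-3/4}$. It covers nearly the whole useful range, since exact recovery requires $c/\log n\le\lambda\le C/\sqrt{\log n}$ (Appendix C).

### 3.2 The Completed Matrix as a Table of Votes

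The *vote* of task $i$ for cluster $b$ is $V_{ib}=\sum_{j\in\mathcal C_b}A_{ij}$. Let $\operatorname{clip}(z)=\min(1,\max(0,z))$. The next theorem is proved in Appendices A and B.

**Theorem 3.1.** *Assume (M) and (T), and fix any $\alpha>0$. There are constants $L,c>0$ such that whp (1) has a unique solution $\hat X=\hat Z\hat Z^\top$, where $\hat Z\in\mathbb R^{n\times K}$ has rank $K$ and:*

1. *$|\hat Z_{ib}-\operatorname{clip}(\lambda V_{ib})|\le2L\lambda$ for all $i,b$;*
2. *$\hat Z_{ib}=1$ if $V_{ib}\ge1/\lambda+2L$, and $\hat Z_{ib}=0$ if $V_{ib}\le-2L$;*
3. *$\hat Z$ agrees with $Z$ outside a set $B$ of at most $n^{1-c}$ rows, and every task has at most $L$ partners in $B$.*

Typical votes have order $\log n$, while $1/\lambda=o(\log n)$. Part 2 therefore determines an entry exactly unless its vote is nearly tied, whether that vote is right or wrong.

### 3.3 The Sharp Threshold

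The data seen by task $i$ form the measure
$$\hat\nu_i=\frac1d\sum_{j\text{ partner of }i}\delta_{(t(j),S_{ji},S_{ij})}.$$
For a finite measure $\nu$ on such triples, with total mass $|\nu|$, let $m(\nu),s(\nu)$ be the mean and standard deviation of $x$ under $\nu/|\nu|$. Define
$$v_b(\nu)=\int\mathbf 1\{t'\subseteq\mathcal C_b\}\,f\Big(\frac{x-m(\nu)}{s(\nu)},\frac{y-m_{t'}}{s_{t'}}\Big)\,d\nu,$$
with $v_b=0$ if $s(\nu)$ is zero or undefined. For a task of type $t$, the *margin* $\gamma_b(\nu)$ is $v_b(\nu)$ if $t\subseteq\mathcal C_b$ and $-v_b(\nu)$ otherwise.

A *profile* for type $t$ is a nonzero measure $\nu=\rho\,\nu_t$ with $\rho\ge0$ bounded. Its cost is $D(\nu)=\int(\rho\log\rho-\rho+1)\,d\nu_t$. Put
$$I=\min_t\ \inf\{D(\nu):\ \nu\text{ is a profile for }t\text{ with }\min_b\gamma_b(\nu)<0\},\qquad\alpha^*=1/I.$$

We call the model *symmetric* if the types are $K\ge2$ equal clusters, assigned uniformly at random, and the score density depends only on whether two tasks share a cluster. The next two results are proved in Appendix C.

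**Theorem 3.2.** *Assume (M). Then $0<I\le1$, and:*

1. *If $\alpha>\alpha^*$ and (T) holds, whp $X^*$ is the unique solution of (1).*
2. *If $\alpha<\alpha^*$, whp there is no $\lambda>0$ for which $X^*$ solves (1).*
3. *If $\alpha<\alpha^*$, (T) holds and the model is symmetric, every algorithm that sees only $\hat X$ recovers the partition with probability $o(1)$.*

Part 3 makes $\alpha^*$ the threshold of the entire method, whatever replaces its spectral clustering step.

**Corollary 3.3.** *Suppose instead that each sampled entry of $X^*$ is observed and flipped independently with probability $\tau\in(0,1/2)$. Let $\pi_{\min}$ be the smallest cluster proportion. Then Theorems 3.1 and 3.2 hold with*
$$\alpha^*=\frac1{\pi_{\min}(\sqrt{1-\tau}-\sqrt\tau)^2}.$$

This is the model of Chen et al. (2014) with equal error rates. For equal proportions, the information-theoretic threshold is $K/(2(\sqrt{1-\tau}-\sqrt\tau)^2)$ (Dhara et al., 2022, Eq. (1.2)). The program thus needs exactly twice as many pairs as the best estimator.

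### 3.4 Task Clustering with a Second Vote

The information missing from $\hat X$ can remain in $A$. The following step retrieves it by comparing the votes.

> **Algorithm 1: Clustering with a second vote**
>
> **Input:** the filtered matrix $A$ and the number of clusters $K$. **Output:** a partition of the tasks.
>
> 1. **Completion:** solve (1) with $\lambda=(\log n)^{-3/4}$.
> 2. **Grouping:** let $\hat{\mathcal C}_1,\dots,\hat{\mathcal C}_K$ be the $K$ largest classes of identical rows of $\hat X$.
> 3. **Second vote:** assign each task $i$ to a label $b$ maximizing $\sum_{j\in\hat{\mathcal C}_b}A_{ij}$.

## 4 Results for Gaussian Transfer Scores

### 4.1 Setup

Consider the symmetric model $S_{ij}=\Delta X^*_{ij}+\xi_{ij}$, where $\Delta>0$ and all $\xi_{ij}$ are independent standard Gaussians. Every column has population mean and variance
$$m_0=\Delta/K,\qquad s_0^2=1+\Delta^2(K-1)/K^2.$$
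For $f_{\rm and}$ we fix $p_1=p_2=p$. Condition (M) then holds because $0<m_0<\Delta$. Let $\Phi$ be the standard normal distribution function. Proofs are in Appendix D.

### 4.2 The Price of the Filter

**Theorem 4.1.**

1. *For $f_{\rm and}$, as $\Delta/K\to0$ with $\Delta$ bounded, the threshold constant satisfies*
$$\alpha^*=(1+o(1))\,\frac{K^2(\pi e^{p^2}K-1)}{2\Delta^2}.$$
2. *For $f_{\rm and}$ with $p\sqrt{K-1}>1$, and every $\Delta>0$,*
$$\alpha^*\ge2K\exp\Big(\frac{\Delta^2(p\sqrt{K-1}-1)^2}{2K^2}\Big).$$
3. *For $f_{\rm or}$, assume (T) and $\Phi(\Delta/K)^2<1/2$, which holds if $\Delta\le0.54K$. Then for every $\alpha>0$, whp $\hat X$ has rank one and equals $1$ outside $o(n)$ rows and columns. For large enough $\alpha$, whp it is the all-ones matrix.*

**Discarding Uncertain Pairs.** Part 1 covers both many clusters and weak signals. In these regimes, widening the filter multiplies the cost by at least $e^{p^2}$. The term $-1$ comes from estimating the column mean, which cancels part of the noise in each vote.

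**Cleaner Scores Can Hurt.** With $p=1/2$, Part 2 applies to every $K\ge6$ and gives $\alpha^*\to\infty$ as $\Delta\to\infty$. The lower cutoff lies below the mean score of unrelated tasks, so only noise can produce an observed zero.

**The Second Filter.** For $K\ge30$, Part 3 applies even when related and unrelated tasks are 16 noise standard deviations apart. This is a statement about the model. Real scores may be strongly correlated in the two directions, and we draw no conclusion about the experiments of Yu et al.

### 4.3 Comparison with the Second Vote

**Theorem 4.2.** *For $f_{\rm and}$ there is a constant $C(\Delta,p)$ such that, for every $K\ge2$ and $\alpha\ge C(\Delta,p)K$, Algorithm 1 recovers the partition whp. If $\alpha<K/2$, every algorithm fails whp, even when given the raw scores.*

For large $K$ there is thus a range of $\alpha$, from order $K$ to order $K^3$, in which the input of the completion step determines the clusters and its output does not.

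## 5 Conclusion

We determined the number of task pairs that RobustTC needs in a block model. The analysis shows that (i) its completion step computes separate majority votes; (ii) this loses a factor of two under independent errors with equal clusters; and (iii) with Gaussian scores and the mean-centered filter, the loss has order $K^2$, which a second vote reduces to a constant. Our results keep $K$ fixed as $n$ grows. Natural next questions are the threshold for growing $K$ and the performance of the second vote on measured transfer scores.

## References

- E. Abbe, A. Bandeira, A. Bracher, A. Singer (2014). Decoding binary node labels from censored edge measurements. arXiv:1404.4749.
- E. Abbe, C. Sandon (2015). Community detection in general stochastic block models. *FOCS*.
- N. Ailon, Y. Chen, H. Xu (2013). Breaking the small cluster barrier of graph clustering. arXiv:1302.4549.
- S. Burer, R. Monteiro (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95.
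- E. Candès, X. Li, Y. Ma, J. Wright (2011). Robust principal component analysis? *J. ACM* 58.
- V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21.
- Yudong Chen, A. Jalali, S. Sanghavi, H. Xu (2014). Clustering partially observed graphs via convex optimization. *JMLR* 15.
- Yuxin Chen, J. Fan, C. Ma, Y. Yan (2021). Bridging convex and nonconvex optimization in robust PCA. *Ann. Statist.* 49.
- I. Csiszár (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- C. Daskalakis, A. Dimakis, R. Karp, M. Wainwright (2008). Probabilistic analysis of linear programming decoding. *IEEE Trans. Inf. Theory* 54.
- S. Dhara, J. Gaudio, E. Mossel, C. Sandon (2022). The power of two matrices in spectral algorithms. arXiv:2210.05893.
- Y. Fei, Y. Chen (2017). Exponential error rates of SDP for block models. arXiv:1705.08391.
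- H. Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- D. Gale (1957). A theorem on flows in networks. *Pacific J. Math.* 7.
- S. Guo, E. Fang, J. Lu (2026). Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.
- B. Hajek, Y. Wu, J. Xu (2015). Achieving exact cluster recovery threshold via semidefinite programming: Extensions. arXiv:1502.07738.
- E. Hariri (2026). Optimal matrix completion. arXiv:2611.40571.
- J. Lei, A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.
- Q.-M. Shao (1997). Self-normalized large deviations. *Ann. Probab.* 25.
- R. K. Vinayak, S. Oymak, B. Hassibi (2014). Graph clustering with missing data: Convex algorithms and analysis. *NIPS*.
- H. Yan et al. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
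- J. Yi et al. (2012). Crowdclustering with sparse pairwise labels: A matrix completion approach. *AAAI Workshop on Human Computation*.
- M. Yu et al. (2017). Robust task clustering for deep and diverse multi-task and few-shot learning. arXiv:1708.07918.
- M. Yu et al. (2018). Diverse few-shot text classification with multiple metrics. arXiv:1805.07513.

## Appendix A: Regularity of the Filtered Matrix

Throughout, $n$ is large, $\|\cdot\|$ is the spectral norm, and $c,C$ are positive constants that may change from line to line.

Let $G$ be the adjacency matrix of the sampled pairs. Let $P$ and $N$ be the indicator matrices of the correct and the wrong off-diagonal observed entries of $Y$. Define $P^0,N^0$ in the same way from $A^0$. Let $\bar P,\bar N$ be constant on type blocks and equal to $\mathbb EP^0,\mathbb EN^0$ off the diagonal. By (M), $\bar P_{ij}-\bar N_{ij}\ge cq$. Put $\omega=\sqrt{d\log d}$.

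We use two published results.

- **Lei and Rinaldo (2015, Theorem 5.2).** If a graph has independent edges of probabilities at most $d/n$, with $d\ge c\log n$, then whp its adjacency matrix is within $C\sqrt d$ of its mean in spectral norm.
- **Finner (1992).** If events $\mathcal E_1,\dots,\mathcal E_k$ are determined by independent variables, each used by at most two events, then $\Pr(\bigcap_l\mathcal E_l)\le\prod_l\Pr(\mathcal E_l)^{1/2}$.

**Lemma A.1.**

(a) *Whp all degrees of $G$ are at most $Cd$, and $\|P-\bar P\|+\|N-\bar N\|\le C\omega$.*

(b) *For each fixed $\delta>0$ there are $L,c>0$ and a random set $B$ with the following properties whp. First, $|B|\le n^{1-c}$. Second, every closed neighborhood in $G$ contains at most $L$ members of $B$. Third, for $i\notin B$, the sum of row $i$ of $P-\bar P$ or of $N-\bar N$ over any type has absolute value at most $\delta d$.*

(c) *$\max_{i,b}|V_{ib}/d-v_b(\hat\nu_i)|\to0$ in probability.*

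*Proof.* The cutoffs of column $j$ are $\mu_j+\theta\sigma_j$, where $\theta\in\{p_1,-p_2\}$ for $f_{\rm and}$ and $\theta=0$ for $f_{\rm or}$. Let $e_j$ be their largest distance from the corresponding population cutoffs, with $e_j=\infty$ if the column has fewer than two scores.

For $k=0,1,2$, the sum $\sum_iG_{ij}S_{ij}^k$ has mean $d(\int x^kd\nu_{t(j)}+O(n^{-1/3}))$. Its centered log moment generating function is at most $Cdu^2$ for small $|u|$. Near the population values, the cutoffs are Lipschitz functions of these three sums divided by $d$. Hence
$$\Pr(e_j>\zeta)\le Ce^{-c\zeta^2d}\qquad(d^{-1/2}\le\zeta\le1).\tag{2}$$

Let $H$ indicate the sampled pairs having a score within $\zeta$ of a population cutoff of its column. Its edges are independent, with probabilities at most $C\zeta q$. Let $J=\operatorname{diag}(\mathbf 1\{e_j>\zeta\})$. Entrywise,
$$|P-P^0|,\ |N-N^0|\ \le\ H+JG+GJ.\tag{3}$$

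(a) The degree bound is Chernoff's inequality. Take $\zeta=C'\omega/d$, with $C'$ so large that (2) is at most $d^{-2}$. Then whp $\operatorname{tr}J\le n/d$. The Lei–Rinaldo bound gives
$$\|H\|\le C\zeta d+C\sqrt d,\qquad\|JG\|\le q\sqrt{n\operatorname{tr}J}+C\sqrt d\le C\sqrt d,$$
and also $\|P^0-\bar P\|+\|N^0-\bar N\|\le C\sqrt d$. Now apply (3).

(b) A row sum of $H$ exceeds $\delta d/4$ with probability at most $(C\zeta/\delta)^{\delta d/4}$. Fix a constant $\zeta$ making this at most $n^{-2}$. Put $j$ in $B$ if $e_j>\zeta$, or if the sum of row $j$ of $P^0-\bar P$ or $N^0-\bar N$ over some type exceeds $\delta d/2$ in absolute value.

By (2) and Chernoff's inequality, $\Pr(j\in B)\le n^{-2c}$ for some $c>0$. The size bound follows from Markov's inequality. We may take the same probability bound to hold conditionally on one given pair at $j$ being sampled, since this changes the moment generating functions by bounded factors.

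Fix distinct $i,j_1,\dots,j_L$ and condition on all pairs $\{i,j_l\}$ being sampled. The event $j_l\in B$ depends only on pairs at $j_l$. By Finner's inequality, all $L$ events occur with probability at most $n^{-cL}$. So the probability that some task has $L$ partners in $B$ is at most $nd^Ln^{-cL}$, which tends to zero if $L>1/c$. This gives the second property. For $i\notin B$, the right side of (3) has row sum at most $\delta d/4+L$, which gives the third.

(c) The term of partner $j$ in $V_{ib}$ differs from its term in $d\,v_b(\hat\nu_i)$ only if $H_{ij}=1$ or $j\in B$. The total difference is at most $\delta d/2+2L$, and $\delta$ is arbitrary. ∎

## Appendix B: Proof of Theorem 3.1

We work on the events of Lemma A.1(a,b), with a small constant $\delta$ chosen in Step 4. For large $n$, the constants $c,C$ below do not depend on $\delta$ or $L$. Let $U_b=\mathcal C_b\setminus B$. Write $\operatorname{Sign}(z)$ for the subdifferential of $|z|$.

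**Step 1: the candidate.** Let $\hat Z$ minimize
$$\|W\|_F^2+\lambda\|\mathcal P_\Omega(Y-WW^\top)\|_1$$
over all $W\in\mathbb R^{n\times K}$ that agree with $Z$ outside the rows in $B$. A minimizer exists by coercivity. It has rank $K$ because every $U_b$ is nonempty. Put $\hat X=\hat Z\hat Z^\top$.

Call a symmetric matrix $\Sigma$ *admissible* if it vanishes off $\Omega$ and $\Sigma_{ij}\in\operatorname{Sign}(Y_{ij}-\hat X_{ij})$ on $\Omega$. The derivative of the objective in a direction $W'$ supported on the rows in $B$ is $\max_\Sigma2\langle\hat Z-\lambda\Sigma\hat Z,W'\rangle$, over admissible $\Sigma$. It is nonnegative for every such $W'$. The admissible set is compact and convex, so by separation some admissible $\Sigma$ satisfies
$$\hat Z_{ib}=\lambda(\Sigma\hat Z)_{ib}\qquad(i\in B,\ 1\le b\le K).\tag{4}$$

**Step 2: the entries of the candidate.** Fix $i\in B$ and $b$. Write $z=\hat Z_{ib}$ and
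$$T=\sum_{j\in U_b}\Sigma_{ij},\qquad V'=\sum_{j\in U_b}A_{ij},\qquad R=\max_{j,a}|\hat Z_{ja}|.$$
Then $|V'-V_{ib}|\le L$, and (4) gives $|z/\lambda-T|\le LR$. For $j\in U_b$ we have $\hat X_{ij}=z$. Admissibility therefore gives
$$z>1\Rightarrow T\le0,\qquad z<0\Rightarrow T\ge|V'|,\qquad z<1\Rightarrow T\ge V',\qquad z>0\Rightarrow T\le V'.$$
If $R>1$, the first two implications at an entry with $|z|=R$ give $R\le\lambda LR$. This is impossible since $\lambda\to0$. So $R=1$, and
$$z<0\Rightarrow z\ge\lambda(|V_{ib}|-2L),\quad z<1\Rightarrow z\ge\lambda(V_{ib}-2L),\quad z>0\Rightarrow z\le\lambda(V_{ib}+2L).$$
These inequalities prove Parts 1 and 2 for $i\in B$. For $i\notin B$ and small $\delta$, every vote has the correct sign and size at least $cd\gg1/\lambda$, so both parts hold there too. Part 3 holds by construction. It remains to show that $\hat X$ is the unique solution of (1).

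**Step 3: an approximate certificate.** Let $\Pi=Z(Z^\top Z)^{-1}Z^\top$ and $\varepsilon_{ij}=2X^*_{ij}-1$. With $\circ$ the entrywise product, define
$$\Gamma_{ij}=\frac{\bar N_{ij}+\Pi_{ij}/\lambda}{\bar P_{ij}},\qquad\Sigma^0=\varepsilon\circ(\Gamma\circ P-N).$$
By (M) and $\lambda d\to\infty$, we have $0\le\Gamma_{ij}\le1-2\eta$ for a constant $\eta>0$. Since $\varepsilon\circ\Pi=\Pi$,
$$\Sigma^0-\Pi/\lambda=\varepsilon\circ\big(\Gamma\circ(P-\bar P)-(N-\bar N)\big).$$
Both $\varepsilon$ and $\Gamma$ are constant on the finitely many type blocks. So this matrix has norm at most $C\omega$. For $i\notin B$, its row sum over any cluster is at most $C\delta d$ in absolute value.

Let $\Sigma^1$ equal $\Sigma$ on entries with an index in $B$, and $\Sigma^0$ elsewhere. It is admissible. The columns of $G+\mathrm{Id}$ indexed by $B$ form a matrix with row sums at most $L$ and column sums at most $Cd$. Hence $\|\Sigma^1-\Sigma^0\|\le C\sqrt{Ld}=o(\omega)$.

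Define the residual $r=\hat Z/\lambda-\Sigma^1\hat Z$. Its rows in $B$ vanish by (4). Its other entries differ by at most $2L$ from those of $(\Pi/\lambda-\Sigma^0)Z$. Thus
$$\max_{i,b}|r_{ib}|\le C\delta d,\qquad\|r\|_F\le C\omega\sqrt n.\tag{5}$$
Moreover $\hat Z^\top r$ is symmetric, which says that
$$\sum_{i\in U_a}r_{ib}=\sum_{j\in U_b}r_{ja}\qquad\text{for all }a,b.\tag{6}$$

**Step 4: removing the residual by a flow.** Put $w_i=\omega+\max_b|r_{ib}|$. For each $a\le b$ we seek a matrix $F$ on $U_a\times U_b$ with row sums $r_{ib}$, column sums $r_{ja}$, and
$$|F_{ij}|\le\frac\Lambda dP_{ij}(w_i+w_j),\tag{7}$$
where $\Lambda$ is a large constant. If $a=b$, we treat the two sides as disjoint copies and symmetrize the solution afterwards.

This is a flow problem with undirected capacities (7), and its supplies balance by (6). By the max-flow min-cut theorem (Gale, 1957), it is feasible if, for all $T_1\subseteq U_a$ and $T_2\subseteq U_b$, the demand
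$$\Big|\sum_{i\in T_1}r_{ib}-\sum_{j\in T_2}r_{ja}\Big|$$
is at most the capacity of $(T_1\times T_2')\cup(T_1'\times T_2)$. Primes denote complements in $U_a$ and $U_b$. Both quantities are unchanged when both sets are complemented.

For small $\delta$ there is $c_1>0$, independent of $\delta$, such that $|U_b|\ge c_1n$ and $\sum_{j\in U_b}P_{ij}\ge c_1d$ for all $b$ and $i\notin B$.

*Small cuts.* Suppose $|T_1|+|T_2|\le c_1n/4$. Let $x$ and $y$ be the restrictions of $w$ to $T_1$ and $T_2$. We have $\|x\|_2^2\le Cd\|x\|_1$ and $|T_2|\le\|y\|_1/\omega$. So
$$x^\top P\mathbf 1_{T_2}\le q\|x\|_1|T_2|+C\omega\|x\|_2\sqrt{|T_2|}\le\frac{c_1d}4\|x\|_1+C\sqrt{\omega d\,\|x\|_1\|y\|_1}.$$
Subtracting this from $x^\top P\mathbf 1_{U_b}\ge c_1d\|x\|_1$ bounds $x^\top P\mathbf 1_{T_2'}$ from below. The same argument applies to $y^\top P\mathbf 1_{T_1'}$. Since $\sqrt{\omega d}=o(d)$, the cut has capacity at least $\frac12\Lambda c_1(\|x\|_1+\|y\|_1)$. This covers the demand if $\Lambda\ge2/c_1$.

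*Large cuts.* By complementation, we may now assume that $|T_1|+|T_2|$ and $|T_1'|+|T_2'|$ both exceed $c_1n/4$. Then one of the rectangles $T_1\times T_2'$ and $T_1'\times T_2$ has both sides at least $c_1n/8$. By Lemma A.1(a) it contains at least $cnd$ correct entries, so its capacity is at least $c\Lambda n\omega$. By (5) the demand is at most $Cn\omega$. A large constant $\Lambda$ suffices.

Fix such a $\Lambda$. Then use (5) to fix $\delta$ so small that all capacities are at most $\eta$. Assemble the blocks into a symmetric matrix $F$ that vanishes on the rows and columns in $B$. It satisfies $F\hat Z=r$ and
$$\|F\|\le\frac{2\Lambda}d\|\operatorname{diag}(w)P\|\le\frac{2\Lambda}d\big(C\omega\|w\|_\infty+q\sqrt n\|w\|_2\big)=O(\omega).$$

**Step 5: optimality and uniqueness.** Let $Q=\lambda(\Sigma^1+F)$. Then $Q/\lambda$ is admissible, and $|Q_{ij}|\le(1-\eta)\lambda$ on correct entries with $i,j\notin B$. Also $Q\hat Z=\hat Z$, and $\|Q-\Pi\|=O(\lambda\omega)\to0$ by (T). By Weyl's inequality, all but $K$ eigenvalues of $Q$ are $o(1)$. The remaining $K$ equal $1$, and their eigenspace is the column space of $\hat Z$.

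For every $X$,
$$\|X\|_*+\lambda\|\mathcal P_\Omega(Y-X)\|_1\ge\langle Q,X\rangle+\langle Q,\mathcal P_\Omega(Y-X)\rangle=\langle Q,\mathcal P_\Omega Y\rangle,$$
with equality at $\hat X$. So $\hat X$ is optimal.

Any optimal $X$ has $\langle Q,X\rangle=\|X\|_*$. Each of its singular pairs with nonzero singular value then satisfies $u^\top Qv=1$, so $u=v$ lies in the column space of $\hat Z$. Thus $X=\hat ZM\hat Z^\top$ for some $M$. Equality also forces $X_{ij}=Y_{ij}$ on observed entries with $|Q_{ij}|<\lambda$. Each block $U_a\times U_b$ contains such a correct entry, and there $X_{ij}=M_{ab}$. Hence $M$ is the identity. ∎

## Appendix C: Proofs of Theorem 3.2 and Corollary 3.3

Fix a type $t$. The inequality $\rho z\le(\rho\log\rho-\rho+1)+e^z-1$ gives, for every profile $\nu$, integrable $g$ and $u>0$,
$$u\int g\,d(\nu-\nu_t)\le D(\nu)+\int(e^{ug}-1-ug)\,d\nu_t.\tag{8}$$
Apply this to $g=\operatorname{sign}(\rho-1)$, $\pm x$ and $\pm x^2$, with $u$ of order $\sqrt{D(\nu)}$. For small $D(\nu)$ we get
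$$\|\nu-\nu_t\|_{TV}+|m(\nu)-m_t|+|s(\nu)-s_t|\le C\sqrt{D(\nu)}.\tag{9}$$
So as $D(\nu)\to0$, the margins tend to those of $\nu_t$, which are positive by (M). Hence $I>0$.

**Changing one vote.** Fix a bounded, compactly supported density with mean $0$ and variance $1$. Choose it to give positive mass to $(p_1,\infty)$ and to $(-\infty,-p_2)$, and mass above $1/2$ to $(-\infty,0)$. Let $\xi$ have this density.

Given $m$, $s>0$ and $b$, let $\beta^\pm$ be the following law of $(t',x,y)$. The type $t'\subseteq\mathcal C_b$ is fixed and $x=m+s\xi$. Independently, $y$ is uniform on a unit interval above (for $+$) or below (for $-$) all population cutoffs of $t'$. For either filter, $\pm v_b(\beta^\pm)\ge c_f$ for a constant $c_f>0$. The score densities are continuous and positive, so $\beta^\pm$ are profiles, with bounded cost for $(m,s)$ in compact subsets of $\mathbb R\times(0,\infty)$.

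Take $(m,s)=(m(\nu),s(\nu))$ and $0<\ell\le1$. Adding $\ell\beta^\pm$ to $\nu$ preserves the cutoffs. It moves $v_b$ by at least $c_f\ell$ in the chosen direction and leaves the other votes unchanged. Also
$$D(\nu+\ell\beta^\pm)\le D(\nu)+\ell\big(D(\beta^\pm)+|\nu|\big).\tag{10}$$
Indeed, by the log-sum inequality the cost relative to $(1+\ell)\nu_t$ is at most $D(\nu)+\ell D(\beta^\pm)$. Changing the reference to $\nu_t$ adds $(|\nu|+\ell)\log(1+\ell)-\ell\le\ell|\nu|$. Finally, one of the profiles $\ell\beta^\pm$ has a negative margin, and its cost tends to $1$ as $\ell\to0$. So $I\le1$.

**Lemma C.1.** *For $0<I'<I$ there is $\eta>0$ such that $\Pr(\min_b\gamma_b(\hat\nu_i)\le\eta)\le e^{-I'd}$ for large $n$.*

*Proof.* Fix $I''\in(I',I)$ and write $M_k(\nu)=\int x^kd\nu$. Let $\mathcal K$ be the compact convex set of vectors $M=(M_0,M_1,M_2)$ with
$$M_0\ge\kappa_0,\qquad M_0+M_2\le R,\qquad M_2-M_1^2/M_0\ge s_*^2M_0.$$
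We can choose $\kappa_0,R,s_*$, in this order, so that $\Pr(M(\hat\nu_i)\notin\mathcal K)\le3e^{-I''d}$:

- For the first condition, the Chernoff exponent tends to $1>I''$ as $\kappa_0\to0$.
- For the second, sub-Gaussianity gives an exponent at least $cR-C$.
- If only the third fails, Chebyshev's inequality puts $3\kappa_0d/4$ scores within $2s_*$ of a point of $[-\sqrt{R/\kappa_0},\sqrt{R/\kappa_0}]$. They then lie in one of finitely many fixed intervals of length $5s_*$. For each interval this has probability at most $(Cs_*/\kappa_0)^{3\kappa_0d/4}$.

Cover $\mathcal K$ by finitely many compact convex cells in $\mathcal K$, on each of which every cutoff stays in a closed interval of length $\zeta$. Fix a cell and a cluster $b$. Let $\Xi$ be the set of triples whose $x$ lies in one of these intervals, so $\nu_t(\Xi)\le C\zeta$. Off $\Xi$, the integrand defining $\gamma_b$ is the same throughout the cell. Let $g$ equal this integrand off $\Xi$ and $-1$ on $\Xi$. Whenever $M(\nu)$ is in the cell,
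$$\int g\,d\nu\le\gamma_b(\nu)\le\int g\,d\nu+2\nu(\Xi).$$
By a union bound it suffices to show that $\mathcal E=\{M(\hat\nu_i)\in\text{cell},\ \int g\,d\hat\nu_i\le\eta\}$ has probability below $e^{-I''d}$.

Suppose not, and let $\bar\nu=\mathbb E[\hat\nu_i\mid\mathcal E]$. It is a profile, because $\bar\nu\le\mathbb E\hat\nu_i/\Pr(\mathcal E)$. By convexity, $M(\bar\nu)$ lies in the cell and $\int g\,d\bar\nu\le\eta$.

The conditional law of the pairs at $i$ has relative entropy $-\log\Pr(\mathcal E)\le I''d$ with respect to their product law. This is at least the sum of the relative entropies of its marginals. Write each of these as an integral of the nonnegative function $\rho\log\rho-\rho+1$, drop the outcome "not sampled", and apply the log-sum inequality. It follows that $\bar\nu$ has cost at most $I''$ relative to $\mathbb E\hat\nu_i$. The latter measure has density $1+o(1)$ with respect to $\nu_t$, and $|\bar\nu|\le R$. Hence $D(\bar\nu)\le I''+o(1)$.

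Applying (8) to $\mathbf 1_\Xi$ gives $\bar\nu(\Xi)\le(1+Ce^u\zeta)/u$. This is at most $\eta$ if we take $u$ large and then $\zeta$ small. So $\gamma_b(\bar\nu)\le3\eta$. Now (10) with $\ell=4\eta/c_f$ gives a profile with a negative margin and cost at most $I''+C\eta+o(1)$, where $C$ does not depend on $\eta$ or $\zeta$. For small $\eta$ this contradicts the definition of $I$. ∎

**Lemma C.2.** *Let $\nu$ be a profile for $t$ with $\alpha D(\nu)<1$. There is $c>0$ such that, for each $\eta>0$, whp at least $n^c$ tasks of type $t$ satisfy $\max_b|V_{ib}/d-v_b(\nu)|\le\eta$.*

*Proof.* Fix a set $U$ of $\lfloor n/\log^2n\rfloor$ tasks of type $t$. For $i\in U$, form $\hat\nu_i'$ using only partners outside $U$. These measures are independent.

Tilt the law of each pair from $i$ to the complement of $U$: multiply the density of its sampled outcomes by $\rho$, and give the remaining mass to "not sampled". Under the tilted law, Chebyshev's inequality shows that $\int g\,d\hat\nu_i'\to\int g\,d\nu$ in probability for each fixed $g\in L^2(\nu)$. The cutoffs therefore converge. So do the votes, because $\nu$ gives no mass to any single value of $x$. The log-likelihood ratio divided by $d$ converges in the same sense to $\int\log\rho\,d\nu-|\nu|+1=D(\nu)$.

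Under the original law, the event $\max_b|v_b(\hat\nu_i')-v_b(\nu)|\le\eta/2$ thus has probability at least $n^{-\alpha D(\nu)-o(1)}$. Whp it holds for at least $2n^c$ tasks in $U$. Independently of these events, each task has a partner in $U$ with probability at most $q|U|\to0$. By Markov's inequality, whp at least half of the selected tasks have $\hat\nu_i=\hat\nu_i'$. Apply Lemma A.1(c). ∎

**Proof of Part 1.** Choose $I'<I$ with $\alpha I'>1$. By Lemma C.1, a union bound and Lemma A.1(c), whp every $V_{ib}$ has the correct sign and size at least $\eta d/2\ge1/\lambda+2L$. Theorem 3.1 gives $\hat Z=Z$.

**Proof of Part 2.** Suppose $X^*$ solves (1) for some $\lambda$. Then some subgradient $Q$ of the nuclear norm at $X^*$ vanishes off $\Omega$ and has $Q_{ij}\in\lambda\operatorname{Sign}(Y_{ij}-X^*_{ij})$ on $\Omega$. Every such subgradient satisfies $QZ=Z$ and $\|Q\|\le1$. Hence, for all $i$ and $b$,
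$$0\le\sum_{j\in\mathcal C_b}\varepsilon_{ij}Q_{ij}\le\lambda\Big(1+\sum_{j\in\mathcal C_b}(P_{ij}-N_{ij})\Big),$$
where the $1$ accounts for the diagonal. So no vote is wrong by more than one. If $\alpha I<1$, Lemma C.2 shows that whp some vote is wrong by at least $cd$, which rules out all $\lambda$ at once.

The same $Q$ gives the restriction on $\lambda$ stated in Section 3.1. The identity $QZ=Z$ forces $C\lambda d\ge1$. A row with at least $cd$ wrong entries forces $c\lambda^2d\le1$.

**Proof of Part 3.** Take a profile $\nu$ for cluster $1$ with a negative margin and cost below $1/\alpha$. Along the segment from $\nu_1$ to $\nu$, the margins are continuous and, by convexity, the cost is at most $D(\nu)$. Stop at the first point where a margin vanishes. Using (10), perturb this profile so that exactly one margin is negative, the others are positive, and the cost is still below $1/\alpha$.

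By symmetry, we may assume that the negative margin belongs to cluster $1$ or $2$. By Lemma C.2 and Theorem 3.1, whp at least $n^c$ tasks of $\mathcal C_1$ have the same row of $\hat Z$. This row is exactly $(0,\dots,0)$ in the first case and $(1,1,0,\dots,0)$ in the second. Exchanging clusters $1$ and $2$ shows that at least $n^c$ tasks of $\mathcal C_2$ have that row too.

Swapping two such tasks leaves $\hat X$ unchanged. The joint law of the partition and $\hat X$ is invariant under relabeling tasks. So whp at least $n^c$ distinct partitions have the same posterior probability, given $\hat X$, as the true one. Any estimator therefore succeeds with probability at most $n^{-c}+o(1)$. ∎

**Proof of Corollary 3.3.** Let $A_{ij}=2Y_{ij}-1$ on sampled pairs. Lemma A.1(a,b) holds with $P=P^0$ and $N=N^0$, so Appendix B applies unchanged.

Let $\pi_b$ be the proportion of $\mathcal C_b$. For $u>0$, Chernoff's inequality gives
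$$\Pr\Big(\sum_{j\in\mathcal C_b}(P-N)_{ij}\le\eta d\Big)\le\exp\Big(u\eta d-(1-o(1))\pi_bd\,\big(1-(1-\tau)e^{-u}-\tau e^u\big)\Big).$$
Taking $e^u=\sqrt{(1-\tau)/\tau}$ and $\eta$ small proves Part 1.

Profiles are now measures on pairs (cluster, correct or wrong), and Lemma C.2 holds with the same proof. For a smallest cluster $b$, give correct and wrong entries the masses $\pi_b(\sqrt{\tau(1-\tau)}\mp\eta)$, and leave the other clusters unchanged. Exactly one margin is negative, and the cost tends to $\pi_{\min}(\sqrt{1-\tau}-\sqrt\tau)^2$ as $\eta\to0$. Parts 2 and 3 follow as above. ∎

## Appendix D: Proofs for Gaussian Scores

Write $\nu_0$ for the population profile of a fixed cluster.

**Proof of Theorem 4.1, Part 1.** Put $\epsilon=\Delta/K$, $\varphi=e^{-p^2/2}/\sqrt{2\pi}$, $\Psi=\Phi(-p)$ and $\kappa=2\varphi\Psi$. The claim is equivalent to
$$I=(1+o(1))\frac{4\varphi^2\epsilon^2}{K-2\varphi^2}.\tag{11}$$
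It suffices to consider profiles with $D(\nu)=O(\epsilon^2/K)$. The constants in (9) are uniform in $K$ for bounded $\Delta$. Hence $|\nu|-1$, $m-m_0$ and $s-s_0$ are $O(\epsilon)$, where $m=m(\nu)$ and $s=s(\nu)$. Also $m_0=\epsilon$ and $s_0=1+O(\epsilon)$.

First let $b$ be another cluster. Let $f_\nu$ be the integrand of $v_b(\nu)$, and let $f_0=f_{\nu_0}$. A Taylor expansion gives
$$K\int f_\nu\,d\nu_0=\Phi(-m-ps)\Phi(-m_0-ps_0)-\Phi(m-ps)\Phi(m_0-ps_0)=-2\kappa\epsilon-\kappa(m-m_0)+O(\epsilon^2).$$
Next, $m-m_0=\int(x-m_0)\,d(\nu-\nu_0)+O(\epsilon^2)$. Finally, $f_\nu-f_0$ is bounded and supported on a set of $\nu_0$-measure $O(\epsilon/K)$. So (8) with $u=\sqrt\epsilon$ gives $\int(f_\nu-f_0)\,d(\nu-\nu_0)=O(\epsilon^{3/2}/K)$. Together,
$$v_b(\nu)=-z+\int g\,d(\nu-\nu_0)+o(z),\qquad z=\frac{2\kappa\epsilon}K,\quad g=f_0-\frac\kappa K(x-m_0).\tag{12}$$
We have $K\int f_0^2\,d\nu_0\to2\Psi^2$ and $K\int f_0\,(x-m_0)\,d\nu_0\to\kappa$. Therefore
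$$\varsigma^2:=\int g^2\,d\nu_0=(1+o(1))\Big(\frac{2\Psi^2}K-\frac{\kappa^2}{K^2}\Big)\asymp\frac1K,\qquad\int|g|^3e^{|g|}\,d\nu_0=O(1/K).$$

Put $u=z/\varsigma^2=O(\epsilon)$. If $v_b(\nu)>0$, then (8) and (12) give $D(\nu)\ge(1-o(1))z^2/(2\varsigma^2)$. Conversely, fix $\eta>0$ and take
$$\rho=1+(1+\eta)\,u\,g\,\mathbf 1\{|g|\le\epsilon^{-1/2}\}.$$
This profile has cost $(1+o(1))(1+\eta)^2z^2/(2\varsigma^2)$, and (12) gives $v_b=(\eta+o(1))z>0$. The quantity $z^2/(2\varsigma^2)$ is asymptotic to the right side of (11).

It remains to check that losing the vote for the task's own cluster is no cheaper. Passing to subsequences, there are two cases.

- If $\Delta$ is bounded away from zero, that vote is at least $c/K$ at $\nu_0$. Moving the cutoffs changes it by $O(\epsilon/K)$. By (8) with $u=\epsilon$, changing the measure also changes it by $O(\epsilon/K)$. It stays positive.
- If $\Delta\to0$, the same linearization gives (12) with $-z$ replaced by the population vote $(1+o(1))(K-1)z$, and with the same asymptotic $\varsigma^2$. Applying (8) to $-g$ gives cost at least $(1-o(1))z^2/(2\varsigma^2)$.

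This proves (11).

**Part 2.** Fix another cluster $b$. Delete from $\nu_0$ all triples in that cluster with $y<m_0-ps_0$. The cost equals the deleted mass, $\Phi(m_0-ps_0)/K$. No remaining triple contributes $-1$ to $v_b$, and a positive mass contributes $+1$. Hence $I\le\Phi(m_0-ps_0)/K$. Now use $ps_0-m_0\ge\Delta(p\sqrt{K-1}-1)/K$ and $\Phi(-z)\le\frac12e^{-z^2/2}$ for $z\ge0$.

**Part 3.** With population cutoffs, a sampled pair gives $-1$ with probability $\Phi(m_0)^2$ across clusters and $\Phi(m_0-\Delta)^2$ within a cluster. Both are below $1/2$. So (M) holds when the $K$ clusters are regarded as types of a single cluster. Apply Theorem 3.1 and Part 1 of Theorem 3.2 to that cluster. ∎

**Proof of Theorem 4.2.** Since $\hat Z$ has rank $K$, two rows of $\hat X$ agree exactly when the corresponding rows of $\hat Z$ do. By Theorem 3.1, whp the classes $\hat{\mathcal C}_b$ agree with the clusters outside $B$, up to relabeling. The sums in Algorithm 1 are then within $L$ of $V_{ib}$. By Lemma A.1(c), it suffices to find a constant gap between the own-cluster vote of each $\hat\nu_i$ and its other votes.

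With population cutoffs, a sampled within-cluster pair has mean
$$\Phi(\Delta-m_0-ps_0)^2-\Phi(m_0-\Delta-ps_0)^2\ge g_0>0.$$
Here $g_0$ depends only on $\Delta$ and $p$, because $\Delta-m_0\in[\Delta/2,\Delta]$ and $s_0$ is bounded. A cross-cluster pair has negative mean.

Suppose $e_i\le\zeta$. The filter is monotone in its cutoffs. So the own vote is at least the vote obtained by raising the population cutoffs of column $i$ by $\zeta$. Every other vote is at most the one obtained by lowering them by $\zeta$. For small $\zeta=\zeta(\Delta,p)$, these comparison votes have means at least $0.9g_0/K$ and at most $0.1g_0/K$, respectively.

Each comparison vote is a sum of independent terms bounded by $1/d$, with total variance at most $1/(dK)$. By Bernstein's inequality, it deviates from its mean by $0.1g_0/K$ with probability at most $2e^{-cd/K}$. By (2), $\Pr(e_i>\zeta)\le Ce^{-cd}$. These constants depend only on $\Delta$ and $p$. If $\alpha\ge C(\Delta,p)K$, a union bound gives a gap of $0.6g_0/K$ for all tasks whp.

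For the lower bound, a task has no partner in $\mathcal C_1\cup\mathcal C_2$ with probability $n^{-2\alpha/K+o(1)}$. If $\alpha<K/2$, the independence argument of Lemma C.2 gives whp at least $n^c$ such tasks in each of $\mathcal C_1$ and $\mathcal C_2$. Swapping one from each leaves the likelihood of the data unchanged. As in Part 3 of Theorem 3.2, every estimator succeeds with probability $o(1)$. ∎
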